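# A short proof of Rockafellar's subgradient formula for optimal value functions in nonlinear programming

Claude

*Autonomous unpublished manuscript*

For a tame finite-dimensional program with locally Lipschitzian objective and constraint functions and a closed abstract constraint, Rockafellar expressed the Clarke subgradients of the optimal value function through ordinary and degenerate Lagrange multiplier vectors. His theorem, including its assertions on singular subgradients and pointed cones, is proved here directly from the definitions. One least-squares problem produces the required normal vectors, and one inequality shows that they are multiplier vectors. No subdifferential calculus is used.

*Key words:* Optimal Value Functions, Lagrange Multipliers, Subgradients, Tangent Cones.

## 1. Introduction

Let $D\subset\mathbb R^d\times\mathbb R^n$ be closed, and let $f_0,\dots,f_m$ be real functions that are Lipschitzian near each point of $D$. For parameters $u\in\mathbb R^m$ and $v\in\mathbb R^d$, consider the problem

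$$
(\mathrm P_{u,v})\qquad \text{minimize } f_0(v,x)\ \text{ subject to }\ (v,x)\in D,\quad
f_i(v,x)+u_i\begin{cases}\le 0,& 1\le i\le s,\\ =0,& s<i\le m.\end{cases}
$$

Its infimum is denoted by $p(u,v)$, and is $+\infty$ if no $x$ is feasible.

Gauvin [8] estimated the subgradient set $\partial p$ by Lagrange multipliers for smooth problems satisfying a compactness condition and a constraint qualification. The main theorem of Rockafellar [13, Theorem 2] needs neither smoothness nor a constraint qualification. Under a boundedness condition called tameness, it recovers $\partial p(u,v)$ from the multiplier vectors at optimal solutions, even when $p$ is discontinuous. The original proof imports from [12] a formula in terms of saddlepoints of augmented Lagrangians. It converts these into multipliers by calculus rules and a limit theorem for subgradients.

Later treatments avoid augmented Lagrangians. The closest to ours is that of Clarke [5, Section 6.5], for additive perturbations. It studies perpendiculars to the epigraph of $p$, and relies on the proximal normal formula and the calculus of Lipschitzian functions.

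The approach now standard goes through general rules for parametric minimization; see [14], [15, Theorem 10.13], [11] and, for directional versions, [2]. Multipliers are then extracted by sum or chain rules. The self-contained account in [10], for example, proceeds from an extremal principle to an intersection rule, a sum rule and finally the value function. Passing from limiting subgradients to Clarke's further requires tangent–normal polarity [15, Theorems 6.28 and 8.49]. Bouza, Quintana and Tammer [3] work with Clarke's derivatives throughout, but assume that the value function is locally Lipschitzian.

Our purpose is to prove the whole theorem without these prerequisites. We keep Clarke's plan of studying perpendiculars to the epigraph and simplify it in two ways.

(a) The difficult half of tangent–normal polarity is obtained by minimizing the quadratic $|\theta h-k|^2-\epsilon^2\theta$ jointly in $k$ and $\theta$. Minimality in $k$ gives a perpendicular, and minimality in $\theta$ gives the separation. This replaces the geometric construction in [15, Theorem 6.26] and [7, Chapter 18].

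(b) The calculus is dropped altogether. Locally, the epigraph is a Lipschitzian image of $D$ plus a convex cone. The inequality that gives the easy half of polarity, (4.1) below, therefore also gives the multiplier conditions by two substitutions. Ordinary and degenerate multipliers, and both kinds of parameters, are handled together.

Apart from compactness arguments, only two facts are quoted, both about Euclidean space. The bipolar of a nonempty cone is its closed convex hull, and the convex hull of a compact set is compact.

Sections 2 and 3 give the definitions and the theorem. Section 4 contains the entire proof, and Section 5 records a formula for subderivatives.

## 2. Tangent cones and subgradients

We write $C^\circ=\{\nu\mid \nu\cdot h\le0\text{ for all }h\in C\}$ for the polar of $C$. The indicator $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere. The notation $t_j\downarrow0$ means $t_j>0$ and $t_j\to0$. A cone, convex or not, is *pointed* if no sum of one or more of its nonzero elements vanishes.

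The *Clarke tangent cone* $T_E(\bar e)$ to a set $E$ at $\bar e\in E$ consists of the vectors $h$ with the following property:

$$
\text{whenever } e_j\to\bar e \text{ in } E \text{ and } t_j\downarrow0,\text{ there are } h_j\to h \text{ with } e_j+t_jh_j\in E. \tag{2.1}
$$

The *normal cone* is $N_E(\bar e)=T_E(\bar e)^\circ$.

Let $g$ be finite and lower semicontinuous at $\bar w$, and let $T$ and $N$ be these cones for the epigraph of $g$ at $(\bar w,g(\bar w))$. The sets of *subgradients* and *singular subgradients* are

$$
\partial g(\bar w)=\{\eta\mid(\eta,-1)\in N\},\qquad
\partial^0g(\bar w)=\{\eta\mid(\eta,0)\in N\}. \tag{2.2}
$$

Since $N$ is a closed convex cone, both sets are closed and convex, and

$$
\partial g(\bar w)+\partial^0g(\bar w)\subset\partial g(\bar w). \tag{2.3}
$$

**Remark.** In [13] these sets are described both by (2.2) and through the subderivative

$$
g^\uparrow(\bar w;\xi)=\lim_{\epsilon\downarrow0}\ \limsup_{\substack{(w,g(w))\to(\bar w,g(\bar w))\\ t\downarrow0}}\ \inf_{|\xi'-\xi|\le\epsilon}\frac{g(w+t\xi')-g(w)}{t}.
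$$

The descriptions agree because $T$ is the epigraph of $g^\uparrow(\bar w;\cdot)$. Indeed, $g^\uparrow(\bar w;\xi)\le\beta$ restates (2.1) for $h=(\xi,\beta)$ and points $e_j$ on the graph of $g$. Points $e_j=(w_j,\alpha_j)$ above the graph impose nothing more. Lower semicontinuity forces $g(w_j)\to g(\bar w)$, and a step into the epigraph from $(w_j,g(w_j))$ also works from $(w_j,\alpha_j)$.

## 3. Multiplier sets and tameness

Fix $(u,v)$. For a feasible solution $x$ and $\lambda\ge0$, let $K_\lambda(x)$ be the set of $(y,z)\in\mathbb R^m\times\mathbb R^d$ such that

$$
y_i\ge0,\qquad y_i[f_i(v,x)+u_i]=0\qquad(1\le i\le s), \tag{3.1}
$$

$$
(z,0)\in\partial\Big[\lambda f_0+\sum_{i=1}^m y_if_i+\delta_D\Big](v,x). \tag{3.2}
$$

Thus $K_1(x)$ and $K_0(x)$ are the sets called $K(u,v,x)$ and $K_0(u,v,x)$ in [13].

Problem $(\mathrm P_{u,v})$ is *tame*, with respect to a compact set $A\subset\mathbb R^n$, if each $\epsilon>0$ admits $\delta>0$ and $\alpha>p(u,v)$ with the following property. Whenever $|(u',v')-(u,v)|<\delta$ and $p(u',v')<\alpha$, the infimum in $(\mathrm P_{u',v'})$ is unchanged by the extra constraint $\operatorname{dist}(x,A)\le\epsilon$.

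**Theorem** (Rockafellar). *Let $(\mathrm P_{u,v})$ be tame with respect to $A$, and let $X$ be a set of optimal solutions containing all those that lie in $A$. Then $p$ is finite and lower semicontinuous at $(u,v)$, and the sets*

$$
M=\partial p(u,v)\cap\bigcup_{x\in X}K_1(x),\qquad
M_0=\partial^0p(u,v)\cap\bigcup_{x\in X}K_0(x)
$$

*satisfy*

$$
\partial p(u,v)=\operatorname{cl}\operatorname{co}(M+M_0), \tag{3.3}
$$

$$
\partial^0p(u,v)\supset\operatorname{cl}\operatorname{co}M_0. \tag{3.4}
$$

*If $M$ is empty, (3.4) is an equality. If $M_0$ is pointed, then so is $\partial^0p(u,v)$, and*

$$
\partial p(u,v)=\operatorname{co}(M+M_0),\qquad \partial^0p(u,v)=\operatorname{co}M_0. \tag{3.5}
$$

In the pointedness hypothesis of [13, Theorem 2] we read $K_0$ for $K$, in accordance with the proof and the first corollary given there.

## 4. The main arguments

Let $E$ be a set in a Euclidean space, and let $\bar e\in E$. A vector $\nu$ is *perpendicular* to $E$ at $e\in E$ if, for some $r>0$, the point $e$ is a nearest point of $E$ to $e+r\nu$. Expanding squares, this means

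$$
2r\,\nu\cdot(e'-e)\le|e'-e|^2\qquad\text{for all }e'\in E.
$$

As in Clarke [4] and Mordukhovich [9], let $L$ be the set of limits $\nu=\lim\nu_j$, where $\nu_j$ is perpendicular to $E$ at $e_j$ and $e_j\to\bar e$. It is a cone containing $0$, and a diagonal argument shows that it is closed.

Given such sequences, with constants $r_j$, put $\tau_j=\min\{1,r_j\}/j$. If $e_j+\tau_jk_j\in E$, then $\nu_j\cdot k_j\le|k_j|^2/(2j)$. Consequently,

$$
\limsup_{j\to\infty}\ \nu\cdot k_j\le0\quad\text{for every bounded sequence }k_j\text{ with }e_j+\tau_jk_j\in E. \tag{4.1}
$$

The first proposition is the classical polarity relation, with the proof announced in (a).

**Proposition 1.** *If $E$ is closed near $\bar e$, then $T_E(\bar e)=L^\circ$, and hence $N_E(\bar e)=\operatorname{cl}\operatorname{co}L$.*

**Proof.** Let $h\in T_E(\bar e)$ and $\nu\in L$. By (2.1) we may take $k_j\to h$ in (4.1), so $\nu\cdot h\le0$.

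Now let $h\notin T_E(\bar e)$. There are $\epsilon>0$, points $c_j\to\bar e$ in $E$ and numbers $t_j\downarrow0$ such that the sets $E_j=(E-c_j)/t_j$ satisfy $\operatorname{dist}(h,E_j)>\epsilon$. Consider the problem

$$
\text{minimize }\ \varphi(k,\theta)=|\theta h-k|^2-\epsilon^2\theta\quad\text{over }k\in E_j,\ 0\le\theta\le1. \tag{4.2}
$$

The pair $(0,0)$ is admissible and gives $\varphi=0$. Any admissible pair with $\varphi\le0$ has $|\theta h-k|\le\epsilon$, and therefore $\theta<1$. For large $j$ these pairs form a compact set, because $E$ is closed near $\bar e$. So a minimizer $(k_j,\theta_j)$ exists, with $\theta_j<1$, and its residual $\nu_j=\theta_jh-k_j$ has $|\nu_j|\le\epsilon$.

Minimality in $k$ says that $e_j=c_j+t_jk_j$ is a nearest point of $E$ to $e_j+t_j\nu_j$. Also $e_j\to\bar e$, since $k_j$ is bounded. As $\theta_j<1$, minimality in $\theta$ gives

$$
0\le\frac{\partial\varphi}{\partial\theta}(k_j,\theta_j)=2\nu_j\cdot h-\epsilon^2.
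$$

A cluster point $\nu$ of the $\nu_j$ thus lies in $L$ and has $\nu\cdot h\ge\epsilon^2/2$. Hence $h\notin L^\circ$. The formula for $N_E(\bar e)$ follows by taking polars. $\square$

**Remark.** Problem (4.2) is related to two older devices. One is to differentiate the squared distance to a set along a segment and integrate [1, Section 4.1]. The other is to minimize over an additional scalar variable, as in proofs of mean value inequalities [6].

From now on the hypotheses of the theorem are in force, $E$ is the epigraph of $p$, and $\bar e=(u,v,p(u,v))$. For $w=(v',x')\in D$ put

$$
F(w)=\big(-f_1(w),\dots,-f_m(w),\,v',\,f_0(w)\big),
$$

and let

$$
Q=(-\infty,0]^s\times\{0\}^{m-s}\times\{0\}^d\times[0,\infty).
$$

The relation $(u',v',\beta)\in F(w)+Q$ says exactly that $x'$ is feasible for $(\mathrm P_{u',v'})$ with cost at most $\beta$. In particular,

$$
F(D)+Q\subset E. \tag{4.3}
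$$

Tameness is used only to obtain a local converse.

**Proposition 2.** *The function $p$ is finite and lower semicontinuous at $(u,v)$, and $E$ is closed near $\bar e$. Every sequence $e_j\to\bar e$ in $E$ has a subsequence of the form*

$$
e_j=F(w_j)+q_j,\qquad w_j\in D,\quad q_j\in Q,\quad w_j\to(v,x)\ \text{ with }x\in X. \tag{4.4}
$$

**Proof.** Given $\epsilon>0$, take $\delta\le\epsilon$ and $\alpha$ as in the definition of tameness. Define a compact set and an open set by

$$
\begin{aligned}
D_\epsilon&=\{(v',x')\in D\mid |v'-v|\le\epsilon,\ \operatorname{dist}(x',A)\le\epsilon\},\\
U_\epsilon&=\{(u',v',\beta)\mid |(u',v')-(u,v)|<\delta,\ \beta<\alpha\}.
\end{aligned}
$$

If $(u',v',\beta)\in E\cap U_\epsilon$, then $p(u',v')$ is the infimum of $f_0(v',x')$ over the feasible $x'$ with $(v',x')\in D_\epsilon$. These form a compact set, nonempty because $p(u',v')<\infty$, so the infimum is attained. It follows that $p(u,v)$ is finite and

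$$
E\cap U_\epsilon=[F(D_\epsilon)+Q]\cap U_\epsilon. \tag{4.5}
$$

The set $F(D_\epsilon)+Q$ is closed, and $U_\epsilon$ contains $(u,v,\beta)$ for every $\beta\le p(u,v)$. This gives both the local closedness and the lower semicontinuity.

Apply (4.5) with $\epsilon=1,\frac12,\frac13,\dots$ and use compactness. Along a subsequence we get $e_j=F(w_j)+q_j$ with $w_j\in D$, $q_j\in Q$ and $w_j\to(v,x)\in D$, where $x\in A$. In the limit $\bar e\in F(v,x)+Q$. Thus $x$ is optimal, and so $x\in X$. $\square$

**Proposition 3.** *If $\nu=(y,z,-\lambda)\in L$, then $\lambda\ge0$ and $(y,z)\in K_\lambda(x)$ for some $x\in X$.*

**Proof.** Take sequences defining $\nu$, pass to a subsequence satisfying (4.4), and choose $\tau_j$ as for (4.1). Then $q_j$ converges to

$$
q=\bar e-F(v,x)=\big(u_1+f_1(v,x),\dots,u_m+f_m(v,x),\,0,\,0\big)\in Q.
$$

We vary each of the two terms of $e_j=F(w_j)+q_j$ in turn.

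First let $q'\in Q$ and $k_j=q'-q_j$. Since $Q$ is convex and $\tau_j\le1$, (4.3) gives $e_j+\tau_jk_j\in E$. By (4.1), $\nu\cdot q'\le\nu\cdot q$. Read coordinate by coordinate, this inequality for all $q'\in Q$ gives $\lambda\ge0$ and (3.1).

Next put $\ell=\lambda f_0+\sum_i y_if_i$, so that

$$
\nu\cdot F(w)=(z,0)\cdot w-\ell(w). \tag{4.6}
$$

Let $(\omega,\beta)$ belong to the Clarke tangent cone of the epigraph of $\ell+\delta_D$ at $(v,x,\ell(v,x))$. Apply (2.1) at the points $(w_j,\ell(w_j))$ with steps $\tau_j$. This gives $(\omega_j,\beta_j)\to(\omega,\beta)$ such that

$$
w_j'=w_j+\tau_j\omega_j\in D,\qquad \ell(w_j')\le\ell(w_j)+\tau_j\beta_j.
$$

The vectors $k_j=[F(w_j')-F(w_j)]/\tau_j$ are bounded, because $F$ is Lipschitzian near $(v,x)$. By (4.3) and (4.6),

$$
e_j+\tau_jk_j=F(w_j')+q_j\in E,\qquad \nu\cdot k_j\ge(z,0)\cdot\omega_j-\beta_j.
$$

Now (4.1) yields $(z,0)\cdot\omega-\beta\le0$. Since the tangent vector $(\omega,\beta)$ was arbitrary, this is (3.2). $\square$

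It remains to take sections of the cone $\operatorname{cl}\operatorname{co}L$. This elementary step follows the idea of [13, Proposition 15], and we give it in full.

**Proof of the Theorem.** Proposition 2 gives the first assertion and allows us to apply Proposition 1. Put

$$
Y=\{\eta\mid(\eta,-1)\in L\},\qquad Y_0=\{\eta\mid(\eta,0)\in L\}.
$$

Propositions 1 and 3 give $Y\subset M$ and $0\in Y_0\subset M_0$. The inclusions "$\supset$" in (3.3)–(3.5) hold by (2.3) and because $\partial p(u,v)$ and $\partial^0p(u,v)$ are closed and convex.

No vector in $L$ has a positive last coordinate. Each $(\eta,-\lambda)\in\operatorname{co}L$ is therefore a finite sum of vectors from $Y_0\times\{0\}$ and positive multiples of vectors from $Y\times\{-1\}$, with the multiples adding up to $\lambda$. Hence

$$
\begin{aligned}
\eta/\lambda&\in\operatorname{co}Y+\operatorname{co}Y_0\subset\operatorname{co}(M+M_0)&&\text{if }\lambda>0,\\
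\eta&\in\operatorname{co}Y_0\subset\operatorname{co}M_0&&\text{if }\lambda=0.
\end{aligned} \tag{4.7}
$$

If $\eta\in\partial p(u,v)$, then $(\eta,-1)$ is a limit of points $(\eta_j,-\lambda_j)\in\operatorname{co}L$. Since $\eta_j/\lambda_j\to\eta$, (4.7) proves (3.3).

If $M$ is empty, then $L=Y_0\times\{0\}$. So $\partial^0p(u,v)=\operatorname{cl}\operatorname{co}Y_0$, and (3.4) is an equality.

Finally, suppose $M_0$ is pointed. Then so is $L$, because vectors of $L$ with sum zero must all lie in $Y_0\times\{0\}$. The compact set $B=\operatorname{co}\{\nu\in L\mid|\nu|=1\}$ therefore omits the origin. It follows that

$$
\operatorname{co}L=\{0\}\cup\{tb\mid t>0,\ b\in B\}
$$

is closed, since convergence of $t_jb_j$ forces $t_j$ to be bounded. Thus $N_E(\bar e)=\operatorname{co}L$, and (4.7) gives (3.5). Each nonzero element of $\partial^0p(u,v)=\operatorname{co}Y_0$ is a sum of nonzero elements of $Y_0\subset M_0$, so $\partial^0p(u,v)$ is pointed. $\square$

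## 5. Application to subderivatives

The same argument determines the subderivatives of $p$, whether or not $\partial p(u,v)$ is empty.

**Corollary.** *Under the hypotheses of the theorem, and with $\sup\emptyset=-\infty$, every $\xi\in\mathbb R^m\times\mathbb R^d$ satisfies*

$$
p^\uparrow(u,v;\xi)=\begin{cases}\sup\{\eta\cdot\xi\mid\eta\in M\}&\text{if }\xi\in M_0^\circ,\\ +\infty&\text{otherwise.}\end{cases}
$$

**Proof.** By the remark in Section 2 and Proposition 1, $p^\uparrow(u,v;\xi)\le\beta$ if and only if $(\xi,\beta)\in L^\circ$. This means that $\eta\cdot\xi\le\beta$ for all $\eta\in Y$ and $\eta\cdot\xi\le0$ for all $\eta\in Y_0$. Enlarging $Y$ and $Y_0$ to $M$ and $M_0$ changes nothing, because the added inequalities come from vectors in $N_E(\bar e)$ and so already hold on $T_E(\bar e)=L^\circ$. $\square$

In particular, if $\xi$ is polar to $K_0(x)$ for every $x\in X$, then

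$$
p^\uparrow(u,v;\xi)\le\sup_{x\in X}\ \sup_{\eta\in K_1(x)}\eta\cdot\xi.
$$

This is estimate (7.2) of [13], without the proviso made there that the left side be less than $+\infty$ or that some $K_1(x)$ be nonempty.
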